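# Sharp Limits for Estimation of the Rank in Multivariate Linear Model after Selection of the Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information criteria for the rank of the coefficient matrix in the multivariate normal linear model can be consistent when the number $p$ of responses and the sample size $n$ are both large. We determine how far this extends when the $p$ responses have been selected from $P$ candidates by an arbitrary data-dependent rule, and the discarded responses are not available. The covariance matrix is unrestricted, the largest possible rank is fixed, the number of explanatory variables is $o(n)$, $p\to\infty$, $p/n\to c\in[0,1)$, $P/p\to\infty$ and $\log P=o(n)$.

Suppose that the selection always retains a fixed set of responses whose noncentrality roots, up to the true rank, are at least $n\delta$. Then the boundary for uniformly consistent estimation is, to first order,
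$$(n-p)\log(1+\delta)=2p\log(P/p).$$
Above it, a criterion with an explicit penalty is consistent. Below it, selection from models of rank $j$ can imitate, in total variation, unselected data from models of rank $j+1$, and no estimator is uniformly consistent. We also find the boundary when the signal condition is imposed only on the selected set. For $c>0$ and $P=n^\alpha$ with $\alpha>1$, roots of order $n$ never suffice. Roots of order $np$ suffice if $\alpha<(1+c)/(2c)$, and do not if $\alpha>(1+c)/(2c)$.

*AMS subject classification:* primary 62H12; secondary 62C20, 62H30

*Key Words and Phrases:* AIC, BIC, Consistency, High-dimensional framework, Minimax lower bound, Rank, Selection of responses, Tuning parameter.

## 1 Introduction

We study estimation of the rank of $\mathbf{C\Theta}$, where $\mathbf\Theta$ is the coefficient matrix of a multivariate linear model and $\mathbf C$ is a known matrix with $q$ rows. Examples are the number of factors in reduced-rank regression and the number of useful discriminant functions. Criteria of AIC and $\mathrm C_p$ type for this problem go back to Fujikoshi and Veitch (1979). Penalized methods, some of which also select variables, were given by Bunea, She and Wegkamp (2011, 2012) and Chen and Huang (2012).

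Fujikoshi and Sakurai (2016) studied a criterion $\mathrm{IC}_\nu$, which is AIC for $\nu=2$ and BIC for $\nu=\log n$, under the framework
$$q\ \text{fixed},\qquad p\to\infty,\qquad p/n\to c\in[0,1).\tag{1}$$
They proved consistency, for suitable $\nu$, when the nonzero noncentrality roots are of order $n$ or of order $np$. They also suggested using this framework for data obtained by selection from a large number of responses. Their theorems apply when the selection is independent of the data. Often, however, the selection uses the same sample, and only the selected responses are passed on.

In this paper we find how much selection the consistency can survive. We let $p$ responses be chosen from $P$ and, following Berk et al. (2013), place no restriction on the form of the rule. We assume normal errors with an unrestricted covariance matrix, (1), $o(n)$ explanatory variables, $P/p\to\infty$ and $\log P=o(n)$. For two versions of the condition that the roots are at least $n\delta$, we obtain the first-order boundary for uniform consistency. It is attained by $\mathrm{IC}_\nu$ with $\nu$ slightly larger than
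$$\nu_0=\frac{2\log(P/p)}{1-p/n},\tag{2}$$
and the lower bound holds for all estimators. When $c>0$, the critical value is $\delta=(P/p)^{2c/(1-c)+o(1)}$. Thus the cost of selection is a power of $P/p$.

The closest earlier results concern regression with one response.

- The numerator of (2) is of the type introduced by Foster and George (1994).
- Zhang (2017) gave a sharp bound for the spurious correlation of one selected variable. Fan, Shao and Zhou (2018) approximated the distribution of the largest spurious multiple correlation. In our notation, their error bound tends to zero only if $p\log(P/p)=o(n^{1/7})$. These results concern particular statistics and do not restrict other procedures.
- When all the variables are observed, Verzelen (2012) showed that minimax separation distances under unknown variance grow like $\exp(Cp\log P/n)$, with an unspecified constant $C$.
- Our first boundary, with $n$ in place of $n-p$, appears in Reeves, Xu and Zadik (2019) as the threshold for recovering a sparse binary coefficient vector.

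We are not aware of an earlier sharp lower bound for the case where only the selected variables are observed.

Our construction uses three known ideas. One is the greedy encoding of sparse regression codes (Venkataramanan, Sarkar and Tatikonda (2014)). Another is Föllmer's drift (see Lehec (2013)). The third is the use of diffuse priors on a triangular group, as in the Hunt–Stein argument (see Giri, Kiefer and Stein (1963)).

Section 2 describes the model and the criteria. Section 3 gives sufficient conditions for consistency after selection. Section 4 gives the lower bound and its consequences, and Section 5 contains some remarks. The proofs are collected in the Appendix.

## 2 Rank Estimation after Selection

### 2.1 Model and Selection Rules

Let $\mathbf Y\sim \mathrm N_{n\times P}(\mathbf{X\Theta},\mathbf\Sigma\otimes\mathbf I_n)$, where $\mathbf X$ is a known $n\times k$ matrix of rank $k$ and $\mathbf\Sigma$ is positive definite. Let $\mathbf C$ be a known $q\times k$ matrix of rank $q$, and put $j_*=\operatorname{rank}(\mathbf{C\Theta})$.

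We use the usual canonical form, obtained by a known orthogonal transformation of the rows. The rows are independent with covariance matrix $\mathbf\Sigma$. They form three groups $\mathbf Y_1,\mathbf Y_2,\mathbf Y_3$ of sizes $q$, $k-q$ and $N=n-k$. The means of $\mathbf Y_1$ and $\mathbf Y_2$ are unrestricted, $\mathrm E(\mathbf Y_3)=\mathbf O$, and $\boldsymbol\eta=\mathrm E(\mathbf Y_1)$ has rank $j_*$.

A subscript $J\subset\{1,\dots,P\}$ denotes restriction to the responses in $J$. Let $\omega_1(J)\ge\dots\ge\omega_q(J)$ be the characteristic roots of $\boldsymbol\eta_J\mathbf\Sigma_J^{-1}\boldsymbol\eta_J'$. For $|J|=p$ with $q\le p\le N$, let $\ell_1(J)\ge\dots\ge\ell_q(J)$ be those of $\mathbf Y_{1J}(\mathbf Y_{3J}'\mathbf Y_{3J})^{-1}\mathbf Y_{1J}'$. By the Courant–Fischer theorem,
$$\ell_j(J)=\max_{\dim\mathcal L=j}\ \min_{\boldsymbol 0\ne\boldsymbol a\in\mathcal L}\frac{|\mathbf Y_{1J}\boldsymbol a|^2}{|\mathbf Y_{3J}\boldsymbol a|^2},\qquad
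\omega_j(J)=\max_{\dim\mathcal L=j}\ \min_{\boldsymbol 0\ne\boldsymbol a\in\mathcal L}\frac{|\boldsymbol\eta_J\boldsymbol a|^2}{\boldsymbol a'\mathbf\Sigma_J\boldsymbol a}.\tag{3}$$

A *selection rule* is a possibly randomized map from $\mathbf Y$ to a set $\hat J$ of size $p$. A *setting* is a triple consisting of $\mathbf\Theta$, $\mathbf\Sigma$ and a selection rule. An *estimator* is a possibly randomized function of $(\hat J,\mathbf Y_{\hat J})$.

For $\delta=\delta_n>0$ we define two classes of settings.

- $\mathcal S_1(\delta)$: there is a nonrandom set $J_0$ such that $J_0\subset\hat J$ almost surely and $\omega_{j_*}(J_0)\ge n\delta$.
- $\mathcal S_2(\delta)$: $\omega_{j_*}(\hat J)\ge n\delta$ almost surely.

When $j_*=0$, no condition is imposed. The first class is a form of the sure screening property of Fan and Lv (2008). The second asks only that the selected responses satisfy the signal condition. By (3), $\mathcal S_1(\delta)\subset\mathcal S_2(\delta)$. The two cases of Fujikoshi and Sakurai (2016) correspond to constant $\delta$ and to $\delta$ proportional to $p$.

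We say that $\hat j$ is *consistent on* $\mathcal S_i(\delta)$ if $\sup_{\mathcal S_i(\delta)}\Pr(\hat j\ne j_*)\to0$.

### 2.2 Criteria with a Tuning Parameter

For $\nu>0$, let $\hat j_\nu$ minimize
$$\mathrm{IC}_{\nu;j}=n\log\prod_{r=j+1}^q\{1+\ell_r(\hat J)\}-\nu(p-j)(q-j),\qquad j=0,\dots,q.$$
We have $\mathrm{IC}_{\nu;j-1}-\mathrm{IC}_{\nu;j}=n\log\{1+\ell_j(\hat J)\}-\nu(p+q-2j+1)$. Since the roots are ordered,
$$n\log\{1+\ell_{j_*}(\hat J)\}>\nu(p+q-1)\ \Longrightarrow\ \hat j_\nu\ge j_*,\tag{4}$$
$$n\log\{1+\ell_{j_*+1}(\hat J)\}<\nu(p-q+1)\ \Longrightarrow\ \hat j_\nu\le j_*.\tag{5}$$

## 3 High-Dimensional Consistency after Selection

We use the following assumptions.

A1 (The framework): (1) holds and $k/n\to0$.

A2 (Many candidates): $P/p\to\infty$.

A3 (Subexponential growth): $\log P=o(n)$.

The amount of selection is measured by
$$\rho=\frac{p\log(P/p)}{n-p}=\frac{\nu_0p}{2n}.$$
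The strength of the signal in the two classes is measured by
$$\psi_1(\delta)=\frac12\log(1+\delta),\qquad \psi_2(\delta)=\frac12\log\frac{w\delta}{w-1+w\log w},$$
where $w>1$ is the solution of $w-1+\log w=\delta$. Both functions are positive and continuous on $(0,\infty)$, and
$$\psi_2(\delta)/\psi_1(\delta)\to\tfrac14\quad(\delta\to0),\qquad \psi_2(\delta)/\psi_1(\delta)\to1\quad(\delta\to\infty).\tag{6}$$

**Theorem 1** *Assume A1 and A2, and let $i\in\{1,2\}$. Then $\hat j_\nu$ is consistent on $\mathcal S_i(\delta)$ if*
$$\liminf\frac{\nu}{\nu_0}>1\qquad\text{and}\qquad\liminf\frac{2n\psi_i(\delta)}{\nu p}>1.$$

The first inequality prevents overestimation, and the second prevents underestimation. They can be satisfied together when $\liminf\psi_i(\delta)/\rho>1$. The proof bounds the errors for a fixed set $J$ and sums over all $J$. The next section shows that, to first order, nothing is lost by this summation or by using $\mathrm{IC}_\nu$.

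## 4 Lower Bound for All Estimators

### 4.1 Theoretical Results

Let $M=\lfloor P/p\rfloor$, and let $\kappa_M$ be the expected maximum of $M$ independent standard normal variables. Put
$$\rho_M=\frac{p\,\kappa_M^2}{2(n-p)}.$$
It is well known that $\kappa_2^2=1/\pi$, that $\kappa_M^2\le2\log M$, and that $\kappa_M^2\sim2\log M$ as $M\to\infty$. Hence $\rho_M\sim\rho$ under A2.

**Theorem 2** *Assume A1, A3 and $P\ge2p$. Let $i\in\{1,2\}$, and suppose that*
$$\limsup\psi_i(\delta)/\rho_M<1.$$
*Then for each $j\in\{0,\dots,q-1\}$ there are prior distributions $\pi_0$ and $\pi_1$ on $\mathcal S_i(\delta)$ with the following properties.*

(1) *The rank is $j$ under $\pi_0$ and $j+1$ under $\pi_1$.*

(2) *The total variation distance between the two resulting distributions of $(\hat J,\mathbf Y_{\hat J})$ tends to zero.*

(3) *If $i=1$, the selection rules used by $\pi_1$ do not depend on the data.*

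*Consequently, every estimator satisfies $\liminf\sup_{\mathcal S_i(\delta)}\Pr(\hat j\ne j_*)\ge1/2$.*

The two theorems together give the boundary.

**Corollary 1** *Assume A1, A2 and A3, and let $i\in\{1,2\}$.*

(1) *If $\liminf\psi_i(\delta)/\rho>1$, then $\hat j_\nu$ with $\nu=(1+\varepsilon)\nu_0$ is consistent on $\mathcal S_i(\delta)$ for every sufficiently small fixed $\varepsilon>0$.*

(2) *If $\limsup\psi_i(\delta)/\rho<1$, then no estimator is consistent on $\mathcal S_i(\delta)$.*

(3) *If $\limsup\nu/\nu_0<1$, there is a sequence of settings with $j_*=0$ for which $\Pr(\hat j_\nu>0)\to1$. In particular, this holds for AIC.*

When $\rho\to0$, the critical value of the root $n\delta$ is $2p\log(P/p)$ for $\mathcal S_1$ and $8p\log(P/p)$ for $\mathcal S_2$. When $p\sim n/\log n$ and $P=n^\alpha$ with $\alpha>1$, the critical value for $\mathcal S_1$ is $\delta=e^{2(\alpha-1)}-1$. For $c>0$ we have the following.

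**Corollary 2** *Assume A1 with $c>0$ and A3, and let $i\in\{1,2\}$.*

(1) *Suppose that A2 holds and $\delta=(P/p)^a$ for a constant $a$. An estimator consistent on $\mathcal S_i(\delta)$ exists if $a>2c/(1-c)$, and none exists if $a<2c/(1-c)$. Under A2, none exists for bounded $\delta$.*

(2) *Suppose that $P=n^{\alpha+o(1)}$ and $\delta=\xi p$, where $\alpha>1$ and $\xi>0$ are constants. An estimator consistent on $\mathcal S_i(\delta)$ exists if $\alpha<(1+c)/(2c)$, and none exists if $\alpha>(1+c)/(2c)$. BIC is consistent if $\alpha<(3-c)/2$, and is not if $\alpha>(3-c)/2$.*

(3) *Suppose that $P=2p$ and that $\delta$ is a constant with $\log(1+\delta)<c/\{\pi(1-c)\}$. Then no estimator is consistent on $\mathcal S_i(\delta)$.*

Without selection, every constant $\delta>0$ can be handled by a suitable $\nu$. By (3), discarding half of the responses already destroys this property. For $c=1/6$, a ratio used in the simulations of Fujikoshi and Sakurai (2016), the critical exponent in (2) is $7/2$, while that of BIC is $17/12$.

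### 4.2 Outline of the Example

We divide the candidates into $p$ blocks of size $M$ and select one from each block. The candidates in a block share a common factor with a very large variance. These large terms cancel in the sum over the blocks. Thus the selected data reveal the individual parts of the candidates only through one vector in $\mathbb R^n$, their weighted sum.

Unknown regression coefficients on the factors hide $p-1$ coordinates of this vector, and an unknown scale hides its length. What remains is its angle with the direction of a possible mean, in a space of dimension $d=n-p+1$.

A true root $n\delta$ makes the squared sine of this angle about $1/(1+\delta)$. On the other hand, a choice among $M$ candidates moves the sum by $\kappa_M$ standard deviations in any desired direction. A sequence of $p$ such moves can reduce the squared sine to about $\exp(-p\kappa_M^2/d)$. Equating the two values gives $\psi_1(\delta)=\rho_M$. In $\mathcal S_2$ the selection may also weaken a true signal, and the two hypotheses meet at an intermediate angle. This gives $\psi_2$.

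## 5 Concluding Remarks

Under A1–A3, the consistency of $\mathrm{IC}_\nu$ extends to arbitrarily selected responses up to the boundary $\psi_i(\delta)=\rho$, and no estimator goes further. The penalty needed depends only on $n$, $p$ and $P$. It is therefore important to know the number of candidates, even if the discarded data are lost.

The lower bound is a worst-case statement. It uses ill-conditioned covariance matrices and selection rules adapted to the parameters. A particular known rule, or a restriction on $\mathbf\Sigma$, may allow weaker signals, and selection on an independent sample avoids the problem. We have not determined the exact constant when $P/p$ is bounded, or the behavior when $\psi_i(\delta)/\rho\to1$.

## Appendix

### A.1 The Proof of Theorem 1

For $\delta>0$ and $w$ as in Section 3, define
$$x_*=\frac{w-1}{\sqrt\delta},\qquad \tau_*=\Big(\frac{w-1+w\log w}{\delta}\Big)^{1/2},\qquad I(\mu,\tau)=\frac{\mu^2+\tau^2-1}{2}-\log\tau.$$
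From $\delta=w-1+\log w$ we obtain
$$x_*^2+\tau_*^2=w,\qquad \tau_*^2-1=\frac{(w-1)\log w}{\delta},\qquad x_*-\sqrt\delta=-\frac{\log w}{\sqrt\delta},\tag{7}$$
and therefore
$$\tfrac12\log(1+x_*^2/\tau_*^2)=I(x_*-\sqrt\delta,\tau_*)=\psi_2(\delta).\tag{8}$$

For $0<a\le1$ we have $a\psi_1(\delta)\le\psi_1(a\delta)\le\psi_1(\delta)$. By (6), $\psi_2/\psi_1$ is bounded away from zero and is uniformly continuous as a function of $\log\delta$. Hence
$$\sup_{\delta>0}|\psi_2(a\delta)/\psi_2(\delta)-1|\to0\qquad(a\uparrow1).\tag{9}$$

**Lemma 1** *Let $0<\varepsilon<1/3$ and $m=N-p+1$. All sets below are nonrandom, $|J|=p$, and $\|\cdot\|$ is the spectral norm.*

(1) *If $j_*<q$ and $y>0$, then*
$$\Pr[\log\{1+\ell_{j_*+1}(J)\}\ge y]\le(3/\varepsilon)^q\varepsilon^{-p/2}e^{-(1-3\varepsilon)my/2}.$$

(2) *If $\omega_j(J_0)\ge n\delta$, there are independent standard normal matrices $\mathbf Z_0$ $(j\times j)$ and $\mathbf Z_1$ $(N\times j)$ such that, for all $J\supset J_0$,*
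$$\ell_j(J)\ge(\sqrt{n\delta}-\|\mathbf Z_0\|)_+^2/\|\mathbf Z_1\|^2.$$

(3) *If $\omega_j(J)\ge n\delta$ and $\delta'=(1-2\varepsilon)^2\delta$, then*
$$\Pr[\log\{1+\ell_j(J)\}\le2\psi_2(\delta')]\le(3/\varepsilon)^{3q}e^{-n\psi_2(\delta')}.$$

**Proof.** The unit sphere of a space of dimension at most $q$ has an $\varepsilon$-net with at most $(3/\varepsilon)^q$ points. The maximum over the net of $|\mathbf A\boldsymbol u|$ is at least $(1-2\varepsilon)\|\mathbf A\|$. The same holds for $\boldsymbol u'\mathbf A\boldsymbol u$ when $\mathbf A$ is nonnegative definite, and for $\boldsymbol u'\mathbf A\boldsymbol v$ over pairs of net points (Vershynin (2018), Sections 4.2 and 4.4).

(1) The space $\{\boldsymbol u:\boldsymbol u'\boldsymbol\eta=\boldsymbol 0\}$ has codimension $j_*$ in $\mathbb R^q$. Hence $\ell_{j_*+1}(J)$ is at most the maximum of $\boldsymbol u'\mathbf Y_{1J}(\mathbf Y_{3J}'\mathbf Y_{3J})^{-1}\mathbf Y_{1J}'\boldsymbol u$ over its unit sphere. For fixed $\boldsymbol u$ this is a Hotelling statistic, distributed as a ratio $\chi_p^2/\chi_m^2$ of independent variables. For $t>0$,
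$$\Pr(\chi^2_p\ge t\chi_m^2)\le\mathrm E\,e^{(1-\varepsilon)(\chi_p^2-t\chi_m^2)/2}=\varepsilon^{-p/2}\{1+(1-\varepsilon)t\}^{-m/2}.$$
Take $t=(1-2\varepsilon)(e^y-1)$. Then $1+(1-\varepsilon)t\ge e^{(1-3\varepsilon)y}$, and summation over the net gives (1).

(2) By a singular value decomposition, there is a matrix $\mathbf A$ with $j$ columns such that $\mathbf A'\mathbf\Sigma_{J_0}\mathbf A=\mathbf I_j$ and $\boldsymbol\eta_{J_0}\mathbf A=\mathbf{H\Delta}$. Here $\mathbf H'\mathbf H=\mathbf I_j$, and $\mathbf\Delta$ is diagonal with elements at least $\sqrt{n\delta}$. Put $\mathbf Z_0=\mathbf H'\mathbf Y_{1J_0}\mathbf A-\mathbf\Delta$ and $\mathbf Z_1=\mathbf Y_{3J_0}\mathbf A$, and use the column space of $\mathbf A$ in (3).

(3) Let $\zeta\sim\mathrm N(0,1)$ and $\chi_n$ be independent, and put $T_*=x_*/\tau_*$. We first show that, for every $\delta>0$,
$$\Pr(\zeta+T_*\chi_n\ge\sqrt{n\delta})\le e^{-n\psi_2(\delta)}.\tag{10}$$
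Put $\lambda=\sqrt{n/\delta}\,\log w$. The inequality $2\chi_n\le\chi_n^2/(\sqrt n\tau_*)+\sqrt n\tau_*$ and (7) give
$$\lambda T_*\chi_n\le\tfrac12(1-\tau_*^{-2})\chi_n^2+\tfrac n2(\tau_*^2-1).$$
By the exponential Markov inequality, the probability in (10) is at most
$$\tau_*^n\exp\Big[n\Big\{-\log w+\frac{(\log w)^2}{2\delta}+\frac{\tau_*^2-1}{2}\Big\}\Big]=\Big(\frac{\tau_*}{\sqrt w}\Big)^n=e^{-n\psi_2(\delta)}.$$

Now let $T_*$ correspond to $\delta'$. By (8), the event in (3) is $\ell_j(J)\le T_*^2$. By (2) with $J_0=J$, it implies $\sqrt{n\delta}\le\|\mathbf Z_0\|+T_*\|\mathbf Z_1\|$. Hence $\sqrt{n\delta'}\le\boldsymbol u'\mathbf Z_0\boldsymbol v+T_*|\mathbf Z_1\tilde{\boldsymbol v}|$ for some three net points. Since $N\le n$, (10) applies to each triple. ∎

**The Proof of Theorem 1**

There are at most $(eP/p)^p$ sets of size $p$. Apply Lemma 1 (1) with $y=\nu(p-q+1)/n$. By A1,
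$$my/2=\{1+o(1)\}(\nu/\nu_0)\,p\log(P/p).$$
Choose $\varepsilon$ so that $(1-3\varepsilon)\liminf\nu/\nu_0>1$. By A2, the sum of the bounds over all $J$ tends to zero. By (5), $\Pr(\hat j_\nu>j_*)\to0$ uniformly over all settings.

For underestimation we may assume that $j_*\ge1$.

Let $i=1$. The assumptions imply $n\delta\ge2n\psi_1(\delta)\to\infty$. Since $\|\mathbf Z_0\|=O_p(1)$ and $\|\mathbf Z_1\|^2/n\to1$ in probability, Lemma 1 (2) gives, for each $\varepsilon>0$,
$$\inf_{\mathcal S_1(\delta)}\Pr\big[\log\{1+\ell_{j_*}(\hat J)\}\ge2(1-\varepsilon)\psi_1(\delta)\big]\to1.\tag{11}$$
The conclusion follows from (4).

Let $i=2$. By (9), we can choose $\varepsilon$ so that $2n\psi_2(\delta')\ge\nu(p+q-1)$ for large $n$. Then $n\psi_2(\delta')\ge(\nu/\nu_0)p\log(P/p)$. Hence the sum of the bounds in Lemma 1 (3), over all $J$ with $\omega_{j_*}(J)\ge n\delta$, tends to zero. The conclusion follows again from (4). ∎

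### A.2 The Proof of Theorem 2

We take $\mathrm E(\mathbf Y_2)=\mathbf O$ and write $\kappa=\kappa_M$. Let $\boldsymbol e_1,\dots,\boldsymbol e_n$ be the coordinate vectors of $\mathbb R^n$.

Under both priors, we reserve $j$ responses, with distributions $\mathrm N_n(\sqrt{n\delta}\,\boldsymbol e_r,\mathbf I_n)$, $r=1,\dots,j$. They are independent of each other and of all the others, and are always selected. They give $j$ roots equal to $n\delta$, and serve as $J_0$ when the rank is $j$.

It remains to select one response from each of $p-j$ blocks of size $M$, with means proportional to $\boldsymbol e=\boldsymbol e_{j+1}$. Any responses left over are independent noise and are never selected. Replacing $p$ by $p-j$ changes $\rho_M$ by a factor $1+o(1)$. We therefore write $p$ for $p-j$ and treat the case $j=0$.

Let $\boldsymbol g_1,\dots,\boldsymbol g_{p-1}$ and $\boldsymbol z_{bt}$ $(b\le p,\ t\le M)$ be independent $\mathrm N_n(\boldsymbol 0,\mathbf I_n)$ vectors, and put $\mathbf G=(\boldsymbol g_1,\dots,\boldsymbol g_{p-1})$. Let $\mathcal V$ be the orthogonal complement of the columns of $\mathbf G$. Its dimension is $d=n-p+1$. Let $\mathbf\Pi$ be the projection on $\mathcal V$, and put $\boldsymbol f=\mathbf\Pi\boldsymbol e/|\mathbf\Pi\boldsymbol e|$. Since $|\mathbf\Pi\boldsymbol e|^2$ has the beta distribution with parameters $d/2$ and $(p-1)/2$,
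$$n|\mathbf\Pi\boldsymbol e|^2/d\xrightarrow{p}1.\tag{12}$$

A *scheme* consists of a number $\theta\ge0$, weights $a_1,\dots,a_p\ge0$, and a procedure that chooses indices $t_1,\dots,t_p$ from $\mathbf G$ and the $\boldsymbol z_{bt}$. The weights may be random, independently of these vectors. For a scheme, put
$$\boldsymbol s=\theta\boldsymbol e+\sum_{b=1}^pa_b\boldsymbol z_{bt_b},\qquad x=\boldsymbol f'\boldsymbol s,\qquad v=|\mathbf\Pi\boldsymbol s-x\boldsymbol f|.$$
We require that, given $\mathbf G$, the distribution of $\mathbf\Pi\boldsymbol s$ be invariant under the orthogonal maps of $\mathcal V$ that fix $\boldsymbol f$. A scheme is *passive* if every $t_b$ equals $1$.

The first lemma reduces the problem to matching the pair $(x,v)$.

**Lemma 2** *Let two schemes, indexed by $h=0,1$, be defined on one probability space with the same $\mathbf G$. Suppose that there are nonrandom numbers $\sigma=\sigma_n>0$ such that*
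$$\frac{x_0}{\sigma}\xrightarrow{p}\infty,\qquad\frac{x_1}{x_0}\xrightarrow{p}1,\qquad\frac{v_0}{\sigma\sqrt d}=O_p(1),\qquad\frac{v_1-v_0}{\sigma\sqrt d}\xrightarrow{p}0.\tag{13}$$
*Suppose that $\theta=0$ in scheme $0$, and that in scheme $1$, for some fixed $\varepsilon>0$,*
$$\theta^2\ge(1+\varepsilon)\,n\delta\Big(\sum_ba_b^2+4\sigma^2\Big).\tag{14}$$
*Then there are priors on $\mathcal S_2(\delta)$ with properties (1) and (2) of Theorem 2 for $j=0$. If scheme $1$ is passive, they are supported on $\mathcal S_1(\delta)$ and also have property (3).*

**Proof.** *Step 1: the settings.* For each scheme, draw its weights and, independently, three further parameters:

- $U$, uniform on $[1,2]$;
- $\gamma$, with $\log\gamma$ uniform on $[-B_1,B_1]$;
- $\boldsymbol\beta$, uniform on $[-B_2,B_2]^{p-1}$.

The numbers $B_1$, $B_2$ and $\Lambda$ below are large, depend on $n$, and are common to the two schemes. With new independent standard normal vectors $\boldsymbol z_0$ and $\tilde{\boldsymbol z}_{bt}$, define the columns of the data matrix by
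$$\boldsymbol y_{bt}=\Lambda\boldsymbol g_b+\gamma a_b\boldsymbol z_{bt}+\Lambda^{-1}\tilde{\boldsymbol z}_{bt}\qquad(b<p),$$
$$\boldsymbol y_{pt}=-\Lambda\sum_{b<p}\boldsymbol g_b+\mathbf G\boldsymbol\beta+\gamma(\theta\boldsymbol e+\sigma U\boldsymbol z_0+a_p\boldsymbol z_{pt})+\Lambda^{-1}\tilde{\boldsymbol z}_{pt}.$$
Given the parameters, the rows are independent and normal with a common positive definite covariance matrix. The rank is $0$ for scheme $0$ and $1$ for scheme $1$.

We select $\boldsymbol y_{1t_1},\dots,\boldsymbol y_{pt_p}$. This is a randomized selection rule, because the latent vectors can be drawn from their conditional distribution given the data. Finally, as a part of each prior, we relabel all $P$ responses by a uniformly random permutation. The labels of the selected columns are then uniform and independent of these columns. It therefore suffices to compare the distributions of $(\boldsymbol y_{1t_1},\dots,\boldsymbol y_{pt_p})$.

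*Step 2: the signal condition.* For any fixed $t_1,\dots,t_p$, the combination
$$\boldsymbol y_{pt_p}+\sum_{b<p}(1-\beta_b/\Lambda)\boldsymbol y_{bt_b}$$
does not contain $\mathbf G$. Its mean is $\gamma\theta\boldsymbol e$. If $\Lambda$ is large enough in terms of $n$, $\sigma$, $B_1$ and $B_2$, the variance of each of its elements is at most $(1+\varepsilon)\gamma^2(\sum a_b^2+4\sigma^2)$. By (3) and (14), every set that scheme 1 can select has $\omega_1\ge n\delta$. If the scheme is passive, the selected set is nonrandom in each setting and serves as $J_0$.

*Step 3: reduction to an angle.* Put $\tilde{\boldsymbol s}=\boldsymbol s+\sigma U\boldsymbol z_0$. The selected columns are in one-to-one correspondence with
$$\Big(\Lambda^{-1}\boldsymbol y_{1t_1},\ \dots,\ \Lambda^{-1}\boldsymbol y_{p-1,t_{p-1}},\ \sum_{b\le p}\boldsymbol y_{bt_b}\Big).\tag{15}$$
Given the parameters, (15) is an affine function of $\mathbf G$, $\boldsymbol z_0$ and the selected $\boldsymbol z$'s and $\tilde{\boldsymbol z}$'s. These have a joint density, since their distribution is at most $M^p$ times a normal distribution.

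As $\Lambda\to\infty$, this affine map converges to the surjective map with value $(\mathbf G,\mathbf G\boldsymbol\beta+\gamma\tilde{\boldsymbol s})$. It follows that the distributions converge in total variation. To see this, complete the maps to invertible ones by adding the same coordinates, and use the continuity of affine substitutions in $L^1$.

Next, $\mathbf G\boldsymbol\beta+\gamma\tilde{\boldsymbol s}$ differs from $\mathbf G\boldsymbol\beta+\gamma\mathbf\Pi\tilde{\boldsymbol s}$ by a translation of $\boldsymbol\beta$. Similarly, $\gamma\mathbf\Pi\tilde{\boldsymbol s}$ differs from $\gamma\mathbf\Pi\tilde{\boldsymbol s}/|\mathbf\Pi\tilde{\boldsymbol s}|$ by a translation of $\log\gamma$. In each case the translation is independent of the translated variable. Its effect in total variation therefore tends to zero as $B_2\to\infty$ or $B_1\to\infty$, respectively.

For each $n$, choose $B_1$, then $B_2$, and then $\Lambda$ large. By dominated convergence, we can arrange that the distribution of (15) is within $1/n$ of that of
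$$\big(\mathbf G,\ \mathbf G\boldsymbol\beta+\gamma\,\mathbf\Pi\tilde{\boldsymbol s}/|\mathbf\Pi\tilde{\boldsymbol s}|\big).$$

Let $T$ be the cotangent of the angle between $\mathbf\Pi\tilde{\boldsymbol s}$ and $\boldsymbol f$. By the required invariance, the conditional distribution of $\mathbf\Pi\tilde{\boldsymbol s}/|\mathbf\Pi\tilde{\boldsymbol s}|$ given $(\mathbf G,T)$ is the same for both schemes. It remains to compare $(\mathbf G,T_0)$ with $(\mathbf G,T_1)$.

*Step 4: smoothing by $U$.* Put $\bar v_h=v_h/(\sigma\sqrt d)$. Resolving $\mathbf\Pi\boldsymbol z_0$ along $\boldsymbol f$ and along $\mathbf\Pi\boldsymbol s-x\boldsymbol f$, we may write
$$\frac{\sigma\sqrt d}{x_0}\,T_h=F_h(U),\qquad F_h(u)=\frac{x_h/x_0+u\sigma N_1/x_0}{\big(\bar v_h^2+2u\bar v_hN_2/\sqrt d+u^2\chi^2_{d-1}/d\big)^{1/2}}.$$
Here $N_1$ and $N_2$ are standard normal, and $N_2^2$ is one of the terms of $\chi^2_{d-1}$. The triple $(N_1,N_2,\chi^2_{d-1})$ is independent of $U$ and of the schemes, and can be taken to be the same for $h=0,1$.

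Put $F(u;\bar v)=(\bar v^2+u^2)^{-1/2}$. By (13), $F_h-F(\cdot\,;\bar v_0)\to0$ in $C^1[1,2]$ in probability, for $h=0,1$.

The derivative of $F(\cdot\,;\bar v)$ does not vanish on $[1,2]$. Hence, if functions converge to it in $C^1[1,2]$, the densities of their values at $U$ converge almost everywhere. By Scheffé's lemma, the distributions converge in total variation. By compactness, this holds uniformly for bounded $\bar v$.

Now condition on all the variables except $U$. Since $\bar v_0=O_p(1)$, the conditional distance between $T_0$ and $T_1$ tends to zero in probability. Taking expectations completes the proof. ∎

We build schemes from *stages*. A stage uses $L$ new blocks, a number $a>0$, and a unit vector $\boldsymbol u\in\mathcal V$ determined by the earlier stages. Each of its blocks has weight $a/\sqrt L$, and $t_b$ maximizes $\boldsymbol u'\boldsymbol z_{bt}$. The contribution of the stage to $\mathbf\Pi\boldsymbol s$ is
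$$a(\kappa\sqrt L\,\boldsymbol u+\boldsymbol\xi),\qquad\boldsymbol\xi=\zeta\boldsymbol u+\boldsymbol\xi^\perp.\tag{16}$$

Given $\mathbf G$ and the earlier stages, $\boldsymbol\xi^\perp$ is standard normal in $\mathcal V\cap\boldsymbol u^\perp$. The variable $\zeta$ is a centered 1-Lipschitz function of independent standard normal variables. Gaussian concentration (Boucheron, Lugosi and Massart (2013), Theorem 5.6) gives
$$\Pr(|\zeta|>t)\le2e^{-t^2/2}.$$
In particular, $|\boldsymbol\xi|^2/d\xrightarrow{p}1$, and $\boldsymbol\xi'\boldsymbol r=O_p(|\boldsymbol r|)$ for every $\boldsymbol r$ determined by $\mathbf G$ and the earlier stages.

Blocks that belong to no stage have $a_b=0$ and $t_b=1$. All our directions are normalized linear combinations of $\boldsymbol f$ and of the vectors $\boldsymbol u$ and $\boldsymbol\xi$ of earlier stages. Hence the required invariance holds. When $\theta=0$, the pair $(x,v)$ is also independent of $\mathbf G$, since its conditional distribution depends on $\mathcal V$ only through $d$.

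**Lemma 3** *Suppose that $\rho_M\to\rho_\infty\in(0,\infty)$. Let $\mu\ne0$ and $\tau>0$ satisfy $I(\mu,\tau)<\rho_\infty$. Then there is a scheme with $\theta=0$ and $\sum a_b^2=1$ such that $x/\sqrt d\xrightarrow{p}\mu$ and $v/\sqrt d\xrightarrow{p}\tau$.*

**Proof.** For an integer $K$ and $\lambda>-1$, define
$$\varphi_l=\frac1{1+\lambda(1-l/K)},\qquad Q_l=\frac1K\sum_{r\le l}\varphi_r^2,\qquad\mu_l=(\mu^2+\lambda^2Q_{l-1})^{1/2},\qquad l=1,\dots,K,$$
with $Q_0=0$. As $K\to\infty$, $Q_K\to1/(1+\lambda)$ locally uniformly in $\lambda$. Thus, for large $K$, we can choose $\lambda=\lambda_K$ so that $Q_K=\tau^2$ and $\lambda_K\to\lambda_\infty=\tau^{-2}-1$. Then
$$\frac1K\sum_{l=1}^K\mu_l^2\to\mu^2+\lambda_\infty^2\int_0^1\frac{t\,dt}{(1+\lambda_\infty t)^2}=2I(\mu,\tau).$$

Fix $K$ so that the left side is less than $2\rho_\infty$, and put $L_l=\lfloor d\mu_l^2/(K\kappa^2)\rfloor$. Since $d/\kappa^2\sim p/(2\rho_\infty)$, we have $L_l\to\infty$, and $\sum L_l\le p$ for large $n$.

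Stage $l$ uses $L_l$ blocks, $a=K^{-1/2}$, and the direction of $\mu\sqrt d\,\boldsymbol f-\lambda\boldsymbol W_{l-1}$. Here
$$\boldsymbol W_0=\boldsymbol 0,\qquad\boldsymbol W_l=K^{-1/2}\sum_{r\le l}\varphi_r\boldsymbol\xi_r,$$
and $\boldsymbol\xi_r$ is the vector in (16) for stage $r$. Clearly $\sum a_b^2=1$.

By induction, $|\boldsymbol W_l|^2/d\xrightarrow{p}Q_l$ and $\boldsymbol f'\boldsymbol W_l=O_p(1)$. Hence $|\mu\sqrt d\,\boldsymbol f-\lambda\boldsymbol W_{l-1}|/\sqrt d\xrightarrow{p}\mu_l$. Since $\kappa\sqrt{L_l}\sim\mu_l\sqrt{d/K}$, the contribution of stage $l$ is
$$K^{-1}(\mu\sqrt d\,\boldsymbol f-\lambda\boldsymbol W_{l-1})+K^{-1/2}\boldsymbol\xi_l+o_p(\sqrt d).$$
Summing over $l$, and using $1-\lambda(1-l/K)\varphi_l=\varphi_l$, we get
$$\mathbf\Pi\boldsymbol s=\mu\sqrt d\,\boldsymbol f+\boldsymbol W_K+o_p(\sqrt d).$$
This proves the lemma. ∎

**The Proof of Theorem 2**

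It suffices to show that every subsequence has a further subsequence along which the priors exist. We may therefore assume that $\rho_M$ has a limit in $[0,\infty]$. In each case we construct two schemes that satisfy the conditions of Lemma 2, with scheme 1 passive if $i=1$. The two schemes share $\mathbf G$ and use independent vectors $\boldsymbol z_{bt}$.

*Case 1: $\rho_M\to0$.* Here $c=0$ and $\delta\to0$. Put $D=\kappa\sqrt p$, so that $D\to\infty$ and $D^2\sim2n\rho_M$. By (6), the assumption of the theorem means that $\limsup n\delta/D^2<1$ for $i=1$, and $\limsup n\delta/(4D^2)<1$ for $i=2$.

Scheme 0 is one stage with $L=p$, $a=1$ and $\boldsymbol u=\boldsymbol f$. Scheme 1 is as follows.

- For $i=1$, it is passive, with $\theta=D$, $a_p=1$ and all other weights zero.
- For $i=2$, it has $\theta=2D$ and one stage with $L=p$, $a=1$ and $\boldsymbol u=-\boldsymbol f$.

By (12) and (16), $x_h/D\xrightarrow{p}1$ and $v_h/\sqrt d\xrightarrow{p}1$ for $h=0,1$. Hence (13) and (14) hold with a small constant $\sigma$.

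*Case 2: $\rho_M\to\rho_\infty\in(0,\infty)$.* Here $\delta$ is bounded, and we may assume that it converges. Choose a constant $\delta_1>\lim\delta$ with $\psi_i(\delta_1)<\rho_\infty$. In scheme 1 we take $\theta=\sqrt{n\delta_1}$.

- For $i=1$, scheme 1 is passive, with $a_p=1$ and all other weights zero. Put $(\bar x,\bar\tau)=(\sqrt{\delta_1},1)$.
- For $i=2$, let $(\bar x,\bar\tau)$ be the pair $(x_*,\tau_*)$ that corresponds to $\delta_1$. Scheme 1 uses the weights and choices of Lemma 3 for $(\mu,\tau)=(\bar x-\sqrt{\delta_1},\bar\tau)$. This is possible by (7) and (8).

In both cases, (12) gives $(x_1,v_1)/\sqrt d\xrightarrow{p}(\bar x,\bar\tau)$. Put $R^2=\bar x^2+\bar\tau^2$. Then
$$I(\bar x/R,\bar\tau/R)=\tfrac12\log(1+\bar x^2/\bar\tau^2)=\psi_i(\delta_1)<\rho_\infty.$$
Let scheme 0 be that of Lemma 3 for $(\bar x/R,\bar\tau/R)$, with its weights multiplied by $R$. Then $(x_0,v_0)/\sqrt d$ has the same limit as $(x_1,v_1)/\sqrt d$. Hence (13) and (14) hold with a small constant $\sigma$.

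*Case 3: $\rho_M\to\infty$.* By (6), the assumption for $i=2$ implies that for $i=1$. Since $\mathcal S_1(\delta)\subset\mathcal S_2(\delta)$, it suffices to treat $i=1$. Fix $0<\varepsilon<1/10$ with $\limsup\psi_1(\delta)/\rho_M<1-5\varepsilon$, and put
$$L=\lceil\varepsilon d/\kappa^2\rceil,\qquad\varepsilon'=L\kappa^2/d,\qquad K=\lfloor p/L\rfloor,\qquad R_l^2=e^{-l\varepsilon'(1-5\varepsilon)}.$$
By A3, $\kappa^2=o(d)$. Hence $\varepsilon'\to\varepsilon$, $K\to\infty$ and $K\varepsilon'\sim2\rho_M$.

Scheme 0 has $K$ stages of $L$ blocks each. Let $\boldsymbol r_l$ be $\boldsymbol f$ minus the contributions of the first $l$ stages. Stage $l+1$ has direction $\boldsymbol r_l/|\boldsymbol r_l|$ and $a=R_l\sqrt{\varepsilon'/d}$. By (16),
$$|\boldsymbol r_{l+1}|^2=\big\{|\boldsymbol r_l|-a(\sqrt{\varepsilon'd}+\zeta)\big\}^2+a^2|\boldsymbol\xi^\perp|^2.$$

The inequalities $|\zeta|\le\varepsilon\sqrt{\varepsilon'd}$ and $|\boldsymbol\xi^\perp|^2\le(1+\varepsilon)d$ fail with probability exponentially small in $d$. Since $K\le n$, they hold at all stages with probability tending to one. Suppose that they hold, that $\varepsilon'\le2\varepsilon$, and that $|\boldsymbol r_l|\le R_l$. The expression in braces then lies between $-R_l\varepsilon'(1+\varepsilon)$ and $R_l\{1-\varepsilon'(1-\varepsilon)\}$. Therefore
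$$|\boldsymbol r_{l+1}|^2\le R_l^2\big[\{1-\varepsilon'(1-\varepsilon)\}^2+\varepsilon'(1+\varepsilon)\big]\le R_l^2\{1-\varepsilon'(1-5\varepsilon)\}\le R_{l+1}^2.$$
Since $|\boldsymbol r_0|=R_0=1$, we obtain $\Pr(|\mathbf\Pi\boldsymbol s-\boldsymbol f|\le R_K)\to1$. As $R_K\to0$, it follows that $x_0\xrightarrow{p}1$ and $\Pr(v_0\le R_K)\to1$.

Put $\sigma=R_K/\sqrt d$. Scheme 1 is passive, with
$$\theta=\sqrt{n/d},\qquad a_p=\min(v_0,R_K)/\sqrt d,$$
and all other weights zero. This random weight is allowed, because $v_0$ is independent of $\mathbf G$ and of the vectors $\boldsymbol z_{bt}$ of scheme 1.

By (12), $x_1\xrightarrow{p}1$. Also $v_1=a_p\chi_{d-1}$, so that $(v_1-v_0)/R_K\xrightarrow{p}0$. Thus (13) holds. Finally,
$$\frac{\theta^2}{a_p^2+4\sigma^2}\ge\frac{n}{5R_K^2},\qquad\log R_K^{-2}\sim2(1-5\varepsilon)\rho_M.$$
By the choice of $\varepsilon$, we have $\delta R_K^2\to0$, and (14) holds for large $n$.

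This proves (1)–(3). For any estimator, the error probabilities under $\pi_0$ and $\pi_1$ have sum at least one minus the total variation distance. The last assertion follows. ∎

### A.3 The Proofs of Corollaries 1 and 2

Parts (1) and (2) of Corollary 1 follow from Theorems 1 and 2, because $\nu_0p=2n\rho$ and $\rho_M\sim\rho$.

For part (3), choose $\varepsilon>0$ with $\limsup\nu/\nu_0<(1-\varepsilon)^2$, and define $\delta$ by $\psi_1(\delta)=(1-\varepsilon)\rho$. Take the priors of Theorem 2 with $i=1$ and $j=0$. Since $n\delta\to\infty$, (11) holds. By (4), $\Pr(\hat j_\nu\ge1)\to1$ under $\pi_1$. The same is then true under $\pi_0$, and hence for some sequence of settings of rank zero.

For Corollary 2 (1), note that under A2 we have $\rho\sim\{c/(1-c)\}\log(P/p)\to\infty$, and that $\psi_i(\delta)\sim\frac12\log\delta$ as $\delta\to\infty$. The assertions follow from Corollary 1.

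In part (2), we have
$$\frac{\psi_i(\delta)}{\rho}\to\frac{1-c}{2c(\alpha-1)},$$
and, for $\nu=\log n$,
$$\frac{\nu}{\nu_0}\to\frac{1-c}{2(\alpha-1)},\qquad\frac{2n\psi_i(\delta)}{\nu p}\to\frac1c>1.$$
We apply Theorem 1 and Corollary 1.

Part (3) is Theorem 2 with $M=2$ and $i=1$, together with $\mathcal S_1(\delta)\subset\mathcal S_2(\delta)$. ∎

## References

[1] Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.*, **41**, 802–837.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[3] Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*, **39**, 1282–1309.

[4] Bunea, F., She, Y. and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.*, **40**, 2359–2388.

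[5] Chen, L. and Huang, J. Z. (2012). Sparse reduced-rank regression for simultaneous dimension reduction and variable selection. *J. Amer. Statist. Assoc.*, **107**, 1533–1545.

[6] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc. B*, **70**, 849–911.

[7] Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.*, **46**, 989–1017.

[8] Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.*, **22**, 1947–1975.

[9] Fujikoshi, Y. and Sakurai, T. (2016). High-dimensional consistency of rank estimation criteria in multivariate linear model. *J. Multivariate Anal.*, **149**, 199–212. We follow the manuscript version, *High-dimensional consistency of estimation criteria for the rank in multivariate linear model*.

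[10] Fujikoshi, Y. and Veitch, L. G. (1979). Estimation of dimensionality in canonical correlation analysis. *Biometrika*, **66**, 345–351.

[11] Giri, N., Kiefer, J. and Stein, C. (1963). Minimax character of Hotelling's $T^2$ test in the simplest case. *Ann. Math. Statist.*, **34**, 1524–1535.

[12] Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, **49**, 885–899.

[13] Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Proc. Mach. Learn. Res.*, **99**, 2652–2663.

[14] Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory*, **60**, 3265–3278.

[15] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[16] Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Statist.*, **6**, 38–90.

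[17] Zhang, K. (2017). Spherical cap packing asymptotics and rank-extreme detection. *IEEE Trans. Inform. Theory*, **63**, 4572–4584.
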